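# Records or Key Bits: The Cost of One Round in Differentially Private Vertical Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated data synthesis, $m$ parties hold different attributes of the same $n$ records, and an untrusted server builds synthetic data from their differentially private messages. VertiMRF does this in one round, using a few hash keys that the parties share and hide from the server. We study how far such a design can go.

We consider $d$ evenly split binary attributes and information-theoretic $(\epsilon,\delta)$-privacy with $\epsilon\le1$ and $0<\delta\le\epsilon^2/d$. The target is average $l$-way total variation distance $\alpha$, where $\alpha$ lies between $d^{-1/2}$ and a small constant. Let $q=\min\{m,\alpha^2d\}$. We prove that every one-round protocol whose key has entropy $\kappa$ satisfies $n\epsilon^2+\kappa=\Omega(q/\alpha^4)$.

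Both alternatives can be attained. For $l=2$, the sample complexity of one round without a key is $\tilde\Theta\big(\sqrt d/(\alpha^2\epsilon)+q/(\alpha^4\epsilon^2)\big)$. A key of $O(q/\alpha^4+\log(1/\delta))$ bits removes the second term and matches a trusted curator. Without a key, interaction replaces $q$ by $\sqrt q$. For fixed $l\ge3$, these bounds hold up to an additive term independent of $d$ and $m$. The lower bound extends to Flajolet–Martin sketches with ideal hash functions, and shows that the privacy and error guarantees stated for the VertiMRF sketch cannot both hold.

## 1 Introduction

A synthetic dataset released under differential privacy (DP) can be analyzed any number of times at no further privacy cost. Often, however, no single organization holds the table to be imitated. In the *vertical* setting its columns belong to different parties. Each party can describe its own columns accurately, but nobody sees the correlations between parties.

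Zhao et al. [26] proposed VertiMRF for this setting. Each party sends one message, containing a private model of its own attributes and Flajolet–Martin (FM) sketches of them. All attributes are sketched with the same $t$ secret hash keys. Quality is measured by the total variation distance (TVD) of $l$-way marginals, averaged over attribute sets. This design raises three questions.

*Q1: How much secret key is needed?* The stated guarantees of the sketch give small constant error from $\tilde O(\sqrt d)$ records, with a number of keys that does not depend on $d$ or $m$. The guarantee of the keyless baseline in the same paper requires about $d^l$ records.

*Q2: How much can intra-party information help?* VertiMRF combines accurate local statistics with coarse cross-party ones, and measures the benefit experimentally.

*Q3: Must accuracy fall as parties are added?* The experiments in [26] show that it does. They leave open whether the cause is the algorithm or the setting.

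Existing minimax results for vertical privacy [2, 8, 25] concern two parties without a secret key, so they do not settle these questions.

Our answers rest on two observations. First, each party can compress its share of a record to $O(1/\alpha^2)$ numbers without knowing anything about the other parties. What remains unknown is how the compressed spaces align, which takes about $1/\alpha^4$ parameters per party. Second, when the local distributions are fixed, one round conveys only $O(n\epsilon^2+\kappa)$ bits about this alignment. Under the assumptions of Section 3.1, our contributions are as follows.

- We prove that one round needs either $\Omega(q/(\alpha^4\epsilon^2))$ records or $\Omega(q/\alpha^4)$ key bits, however long the messages are.
- We extend this bound to FM sketches with ideal hashes, with any phantom elements or other local noise. At fixed small error and with one attribute per party, the number of records or of hash keys must be nearly linear in $d$.
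- We give one-round protocols that attain each alternative. They are optimal up to logarithmic factors for $l=2$, and for every fixed $l$ once $d\ge(\alpha\epsilon)^{-4(l-1)}$.
- We show that the linear dependence on $q$ is caused by the single round. In the same range, the optimal dependence for keyless interactive protocols is $\sqrt q$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Information is measured in nats. The notation $\tilde O$ hides factors that depend only on $l$ or are polylogarithmic in $d,1/\alpha,1/\epsilon,1/\delta$.

### 2.1 Differential Privacy

A dataset is $D=(x_1,\dots,x_n)$ with $x_i\in\{\pm1\}^d$. Two datasets are neighbors if one is obtained from the other by replacing a record.

**Definition 1.** A random output $\Pi(D)$ is $(\epsilon,\delta)$-DP if $\Pr[\Pi(D)\in E]\le e^\epsilon\Pr[\Pi(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

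Privacy parameters add under adaptive composition. For $\epsilon<1$, a statistic of Euclidean sensitivity $\Delta$ becomes $(\epsilon,\delta)$-DP after adding Gaussian noise of standard deviation greater than $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ [13]. We also need a version of a known information bound [3, 20].

**Lemma 1.** *Let $\epsilon\le1$, $d\ge4$ and $\delta\le\epsilon^2/d$. If the records are independent and $\Pi$ is $(\epsilon,\delta)$-DP, then $I(D;\Pi)\le4n\epsilon^2$.*

### 2.2 Marginals and Moments

For distributions $\nu,\nu'$ on $\{\pm1\}^d$, let
$$\mathrm{TVD}_l(\nu,\nu')=\binom dl^{-1}\sum_{|M|=l}\mathrm{TV}(\nu_M,\nu'_M),$$
where $\nu_M$ is the marginal on the attribute set $M$. Pad each record with $d$ constant coordinates to obtain the unit vector $z(x)=(x,\mathbf 1)/\sqrt{2d}$, and put $T(\nu)=\mathbb E_{x\sim\nu}\,z(x)^{\otimes l}$. For a random vector $z$ and an orthogonal projector $P$, define the residual
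$$\mathrm{res}(z,P)=\big\|(I-P)\,\mathbb E[zz^\top](I-P)\big\|.$$

**Lemma 2.**

*(a) $\mathrm{TVD}_l(\nu,\nu')\le(2l)^{l/2}\|T(\nu)-T(\nu')\|_F$.*

*(b) If $\|z\|\le1$, then $\|\mathbb Ez^{\otimes l}-\mathbb E(Pz)^{\otimes l}\|_F\le l\sqrt{\mathrm{res}(z,P)}$.*

*(c) If $z=(z^1,\dots,z^m)$ and $P=\mathrm{diag}(P_1,\dots,P_m)$, then $\mathrm{res}(z,P)\le\sum_j\mathrm{res}(z^j,P_j)$.*

Part (c) holds for any dependence between the blocks. This is what lets each party compress its data alone.

### 2.3 Probabilistic Tools

We use four standard facts. Here $G$ is an $a\times b$ matrix of independent standard Gaussians.

- **(F1)** For fixed $F$, $\mathbb E\|GF\|\le\sqrt a\|F\|+\|F\|_F$ [16]. By the Gaussian Poincaré inequality, $\mathrm{Var}\|GF\|\le\|F\|^2$.
- **(F2)** If $a\ge b$, all singular values of $G$ lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ [11].
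- **(F3)** Let $X_s$ be independent positive semidefinite $b\times b$ matrices with $\|X_s\|\le\lambda$ and $\sum_s\mathbb EX_s=I$. Then $\sum_sX_s\succeq I/2$ with probability at least $1-be^{-1/(8\lambda)}$ [24].
- **(F4)** For a standard Gaussian vector $\xi$ and any $Z$, $\mathbb E\|\mathbb E[\xi\mid Z]\|^2\le2I(\xi;Z)$. Indeed, a law with mean $v$ has relative entropy at least $\|v\|^2/2$ from the standard Gaussian.

## 3 Vertical Data Synthesis with a Shared Key

### 3.1 Problem Definition

Party $j\in[m]$ holds $d_j$ columns of $D$, and the rows are aligned. The parties have private coins, public coins and a common key $K$, all independent of each other and of $D$. We write $\kappa=H(K)$.

In each of finitely many rounds, every party broadcasts a message. It may depend on the party's columns and coins, the public coins, the key and earlier rounds. The transcript $\Pi$ consists of the public coins and all messages. From $\Pi$ the server computes a distribution $\nu$ on $\{\pm1\}^d$.

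**Adversary model.** The adversary is computationally unbounded and sees $\Pi$ but not $K$. A protocol is *private* if $\Pi$ is $(\epsilon,\delta)$-DP.

**Our goal.** A protocol is *accurate* if $\mathbb E\,\mathrm{TVD}_l(\nu_D,\nu)\le\alpha$ for every $D$, where $\nu_D$ is the empirical distribution. Sampling $O(2^l/\alpha^2)$ rows from $\nu$ then gives a table with expected error at most $2\alpha$.

**Assumptions.** Throughout, $\alpha_0$ is a sufficiently small absolute constant and
$$2\le l\le d,\qquad 0<\epsilon\le1,\qquad 0<\delta\le\epsilon^2/d,\qquad d^{-1/2}\le\alpha\le\alpha_0 .$$
The lower bounds also assume $m\ge2$ and $d_j=d/m$. The protocols work for every partition.

### 3.2 Overview of Our Results

Put
$$q=\min\{m,\alpha^2d\},\qquad n_0=\frac{\sqrt d}{\alpha^2\epsilon},\qquad R_2=0,\qquad R_l=\frac1{\alpha^{2l}\epsilon^{2l-2}}\quad(l\ge3).$$

| Rounds | Key entropy allowed | Records $N$ |
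|---|---|---|
| One | at most $c'q/\alpha^4$ | $n_0+q/(\alpha^4\epsilon^2)$ |
| One | at least $C_l'\,(q/\alpha^4+\ln(1/\delta))$ | $n_0$ |
| Two or more | at most $c'\sqrt q/\alpha^4$ | $n_0+\sqrt q/(\alpha^4\epsilon^2)$ |

*Table 1. In each row, $\Omega(N)$ records are necessary and $\tilde O(N+R_l)$ suffice. The constant $c'>0$ is absolute, and $C_l'$ depends only on $l$.*

The term $R_l$ is at most $n_0$ when $d\ge(\alpha\epsilon)^{-4(l-1)}$. For fixed $\alpha,\epsilon,l$, keyless synthesis therefore takes $\tilde\Theta(\sqrt d+m)$ records in one round. Either a second round or $O(m+\log(1/\delta))$ key bits reduces this to $\tilde\Theta(\sqrt d)$. All proofs are in the Appendix.

## 4 Lower Bounds

### 4.1 The Hard Distribution

We hide all information in the coupling between parties. In this section $k=\lfloor c_0/\alpha^2\rfloor$ with $c_0=10^{-13}$. For small $\alpha_0$ we have $c_0/(2\alpha^2)\le k\le d/3$.

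**Grouping the parties.** Let $s=\lceil km/d\rceil$, which is at most $\lfloor m/2\rfloor$. Form $p=\lfloor\lfloor m/2\rfloor/s\rfloor$ groups of $s$ parties, and put all remaining parties in group $0$. Then
$$p\ge\frac m{6s}\ge\frac1{12}\min\{m,d/k\}\ge\frac q{12}.\tag{1}$$
Every group owns at least $k$ attributes. It fills at least half of them with equally many copies of $k$ bits, and sets the rest to $+1$. Group $0$ then has at least $d/4$ copies, and the other groups have at least $d/12$ in total.

**Drawing the bits.** Let $\theta_1,\dots,\theta_p$ be independent $k\times k$ matrices with independent $N(0,\rho^2)$ entries, where $\rho=1/(8\sqrt k)$. Put
$$W_j=\Phi(\theta_j),\qquad\Phi(\theta)=\frac{\theta}{\max\{1,2\|\theta\|\}},$$
so that $\|W_j\|\le1/2$. Given $\theta=(\theta_j)_j$, the records are independent. For each record, draw $g\sim N(0,I_k)$ and then, independently over $j$,
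$$h^j\sim N(W_jg,\;I-W_jW_j^\top).$$
Group $0$ receives $\mathrm{sign}(g)$ and group $j$ receives $\mathrm{sign}(h^j)$. Whatever $\theta$ is, the $n\times k$ table of any one group is uniformly random.

### 4.2 Records versus Key Bits

**Theorem 1 (Lower Bounds).** *Under the assumptions of Section 3.1, there is an absolute constant $c>0$ such that every private and accurate protocol satisfies the following.*

*(a) If it has one round, then $n\epsilon^2+\kappa\ge cq/\alpha^4$.*

*(b) For any number of rounds, $n\epsilon^2+\kappa\ge c\sqrt q/\alpha^4$.*

*(c) $n\ge cn_0$. This also holds for a trusted curator.*

For (a), the server must learn $\Omega(pk^2)$ nats about $\theta$. In one round, no group can tell the hard distribution from independent uniform data. On such data, Lemma 1 limits what all messages together can carry.

### 4.3 Consequence for FM Sketches

An ideal hash function has large entropy, but an FM sketch uses little of it.

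**Definition 2.** A *max-hash protocol* is a one-round protocol whose key consists of $t$ functions $H_1,\dots,H_t:[n]\to\mathbb N$. Their values are independent geometric variables with parameter $\gamma/(1+\gamma)$, where $0<\gamma\le1$. A party may use its data and coins arbitrarily. It accesses the key only through the maxima $\max\{H_u(i):x_{ia}=v\}$, for $u\in[t]$, its own attributes $a$, and $v=\pm1$.

This covers VertiMRF on binary data, with any number of phantom elements, any floor on the sketch values and any local model.

**Theorem 2 (Shared Hash Keys).** *Under the assumptions of Section 3.1, every private and accurate max-hash protocol satisfies*
$$n\epsilon^2+t\,\ln d\,\ln(n/\gamma)=\Omega(q/\alpha^4).$$

Take $m=d$ and $\delta=\epsilon^2/d$, and fix $\alpha,\epsilon,\gamma$ and $t$. Theorem 2 then requires $n=\Omega(d)$.

Compare the privacy and error theorems in Section 4.3 of [26]. With $t$ depending only on $\gamma$ and a failure probability $\beta$, they give error $\gamma n+\tilde O(\sqrt d)$ in each cell of a 2-way marginal with probability $1-\beta$. Their add/remove guarantee implies ours after changing $\epsilon$ and $\delta$ by constant factors. Choose $\gamma$ and $\beta$ to be small multiples of $\alpha$, clip the estimates to $[0,n]$, and output the distribution whose marginals are nearest on average. This would be private and accurate with $n=\tilde O(\sqrt d)$. Hence the two theorems cannot both hold as stated, and no choice of local noise recovers their combined guarantee.

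## 5 A Matching One-Round Protocol

Each party pads its own columns with as many constant ones. It then owns a block $z_i^j$ of $z_i=z(x_i)$, of squared norm $w_j=d_j/d$. In Sections 5 and 6, set
$$k=\lceil C_l/\alpha^2\rceil,\qquad\sigma=C_l\sqrt{\ln(1/\delta)}/\epsilon,\qquad B=\lceil200qk\rceil,$$
where $C_l$ is sufficiently large. In this section let $\tau=k$.

### 5.1 Information Sharing

Each party sends its output from Phases 1–3 in a single message.

- **Phase 1: Local dimension reduction.** Party $j$ publishes $\frac1n\sum_iz_i^jz_i^{j\top}+G_j$, where $G_j$ has independent $N(0,\sigma^2w_j/n^2)$ entries. Let $V_j$ hold the top $\min\{k,2d_j\}$ eigenvectors of the symmetric part. Put $V=\mathrm{diag}(V_1,\dots,V_m)$ and $y_i=V^\top z_i\in\mathbb R^r$. Then $r\le\min\{mk,2d\}\le2qk$, and each coordinate of $y_i$ is known to one party.

- **Phase 2: Keyed sketch.** The public coins list $J$ independent standard Gaussian $2B\times n$ matrices. The key is a uniform index in $[J]$ and selects one of them, $S$. The parties publish their coordinates of
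$$\zeta_b=\frac1{\sqrt n}\sum_iS_{bi}\,y_i+N(0,I_r/k),\qquad b\in[2B].$$

- **Phase 3: Higher moments (only if $l\ge3$).** Split $[n]$ into as few batches $U$ as possible, each of size at most $\lceil\sigma^2\tau\rceil$. Independently for each $i$, the public coins supply signs $s_i^1,\dots,s_i^l$, uniform subject to having product $1$. For every batch $U$ and every $a\in[l]$, the parties publish their coordinates of
$$\chi_U^a=\sum_{i\in U}s_i^a\,y_i+N(0,\sigma^2I_r).$$

### 5.2 Synthesis at the Server

- **Phase 4: Joint subspace.** Let $P$ project onto the top $\min\{k,r\}$ eigenvectors of $\hat\Gamma=\frac1B\sum_{b\le B}\zeta_b\zeta_b^\top$.

- **Phase 5: Moment fitting.** Compute
$$\hat T=P\Big(\frac1B\sum_{b>B}\zeta_b\zeta_b^\top-\frac Ik\Big)P\quad(l=2),\qquad\hat T=\frac1n\sum_U\bigotimes_{a=1}^lP\chi_U^a\quad(l\ge3).$$
Output a distribution $\nu$ minimizing $\|T(\nu)-V^{\otimes l}\hat T\|_F$.

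**Theorem 3 (Privacy Analysis).** *Under the assumptions of Section 3.1, the protocol is private in each of two settings:*

*(i) $J=1$, so that there is no key, and $n\ge\tilde O(q/(\alpha^4\epsilon^2))$;*

*(ii) $J=\lceil e^{2Bk}(16/\delta)^2\rceil$, so that $\kappa=O_l(q/\alpha^4+\ln(1/\delta))$, and $n\ge\tilde O(n_0)$.*

**Theorem 4 (Error Analysis).** *Under the same assumptions and for every $J$, the protocol is accurate once $n\ge\tilde O(n_0+R_l)$.*

The two settings use the same sketch and the same noise. When $S$ is public, a record shifts the mean of the sketch. When $S$ is hidden, it effectively changes only the covariance, which is much harder to detect. The long public list serves only to shorten the key. If key length is of no concern, the parties can share $S$ itself.

## 6 Replacing the Key by a Second Round

With a second round, all parties can align themselves with a few published attributes. Set $\tau=\lceil8(k+1)\ln(2dk)\rceil$. Keep Phase 1, use Phase 3 and its estimator for every $l\ge2$, and replace Phases 2 and 4 as follows.

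**Round 1.** Public coins sample $\tau$ of the $2d$ padded attributes with replacement. Let $c_i\in\{\pm\tau^{-1/2}\}^\tau$ be the rescaled values of record $i$ on them. Their owners publish $\tilde c_i=c_i+N(0,\sigma^2I_\tau)$.

**Round 2.** Let $L=\max_i\|\tilde c_i\|$. Each party publishes its rows of
$$\hat A=\frac1n\sum_iy_i\tilde c_i^\top+G',$$
where $G'$ has independent $N(0,\sigma^2L^2/n^2)$ entries. The server lets $P$ project onto the column space of $\hat A$.

**Theorem 5 (Privacy & Error Analysis).** *Under the assumptions of Section 3.1, this keyless protocol is private. It is accurate once $n\ge\tilde O\big(n_0+\sqrt q/(\alpha^4\epsilon^2)+R_l\big)$.*

Theorems 1, 3, 4 and 5 together give Table 1.

## 7 Related Work

**Private vertical synthesis and counting.** VertiMRF [26] builds on the private FM sketch [23] and its use in vertical clustering [19]. Methods that randomize records separately are studied in [1, 10]. The link between privacy and the information revealed by a two-party protocol goes back to McGregor et al. [20].

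**Vertical estimation with DP.** The closest results treat two parties without a secret key. Chakraborty, Auddy and Cai [8] determine the rate for one correlation. The same authors [2] show that interaction helps in regression, with lower bounds for protocols that use two messages per fresh block of records.

Zare Moayedi et al. [25] determine non-interactive rates for sub-Gaussian covariance estimation. They use Gaussian pairs with fixed marginals and unknown cross-covariance, as in earlier work on communication [15]. Our hard distribution is a binary, many-party version of that family. In dimension $k$ and at Frobenius error of order $\sqrt k$, their rate is the analogue of Theorem 1(a) for $m=2$ and $\kappa=0$. To our knowledge, the key threshold, the dependence on the number of parties and the bound for max-hash protocols are new.

**Centralized DP synthesis.** A curator attains $\tilde O(n_0)$ by the projection mechanism [21]. Theorem 1(c) is a fingerprinting argument [6, 7], included because we need it for this error measure. Boedihardjo, Strohmer and Vershynin [5] control average errors of higher marginals through second moments and a spectral projection. Lemma 2(b) follows their idea.

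**Techniques.** Phase 1 is the private PCA of [14]. Phase 2 combines public [18] and secret [4] random projections, and the key is shortened by the soft-covering method [17]. Phase 3 combines the batching of [8] with correlated signs from join-size sketches [12]. Section 6 uses column sampling with a ridge analysis, as in [9].

## 8 Conclusion

For average marginal error, local dimension reduction makes the cross-party cost depend on the number of parties rather than on the number of attributes. In one round this cost must be paid in records or in secret key bits. Interaction reduces its dependence on the number of parties to a square root.

The results are asymptotic, with unoptimized constants. The final fitting step and the short-key construction are not claimed to run in polynomial time. The key bounds do not apply to computational privacy, where a short seed can be stretched. For $l\ge3$ and small $d$, the optimal additive term remains open.

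## A Appendix

### A.1 Proof of Lemma 1

Independence gives $I(D;\Pi)\le\sum_iI(x_i;\Pi\mid x_{-i})$. Fix $i$ and $x_{-i}$. Let $\pi_x$ be the law of $\Pi$ when $x_i=x$, let $\bar\pi$ be its average over $x$, and let $f_x=d\pi_x/d\bar\pi\le1/\Pr[x]$. Privacy gives
$$\mathbb E_{\bar\pi}(f_x-e^\epsilon)_+\le\delta,\qquad\mathbb E_{\bar\pi}(1-e^\epsilon f_x)_+\le\delta.$$
The function $\phi(u)=u\ln u-u+1$ is convex, with $\phi(0)=1$, $\phi'(u)=\ln u$ and $\phi(u)\le(u-1)^2$. Therefore
$$\phi(f_x)\le(e^\epsilon-1)^2+(f_x-e^\epsilon)_+\ln\frac1{\Pr[x]}+(1-e^\epsilon f_x)_+.$$
Averaging over $\bar\pi$ and $x$ bounds the information by $3\epsilon^2+\delta(d\ln2+1)\le4\epsilon^2$. ∎

### A.2 Proof of Lemma 2

(a) Let $\Delta_U$ be the difference between the means of $\prod_{a\in U}x_a$ under $\nu$ and $\nu'$. By Cauchy–Schwarz and Parseval, $\mathrm{TV}(\nu_M,\nu'_M)^2\le\sum_{U\subseteq M}\Delta_U^2$. A random $M$ contains $U$ with probability at most $(l/d)^{|U|}$, so
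$$\mathrm{TVD}_l^2\le l^l\sum_{|U|\le l}d^{-|U|}\Delta_U^2.$$
Each $U$ accounts for at least $d^{l-|U|}$ entries of $T(\nu)-T(\nu')$, all equal to $(2d)^{-l/2}\Delta_U$. The sum is thus at most $2^l\|T(\nu)-T(\nu')\|_F^2$.

(b) Put $e=(I-P)z$. Then
$$z^{\otimes l}-(Pz)^{\otimes l}=\sum_{s=1}^l(Pz)^{\otimes(s-1)}\otimes e\otimes z^{\otimes(l-s)}.$$
Up to the order of factors, each term is $e\otimes w$ with $\|w\|_F\le1$. For each coordinate $w_a$, Cauchy–Schwarz gives $\|\mathbb E[e\,w_a]\|^2\le\mathrm{res}(z,P)\,\mathbb Ew_a^2$. Sum over $a$ and use the triangle inequality over $s$.

(c) Write $\lambda_j=\mathrm{res}(z^j,P_j)$. For a unit vector $v=(v^j)_j$,
$$\big(\mathbb E\langle v,e\rangle^2\big)^{1/2}\le\sum_j\|v^j\|\sqrt{\lambda_j}\le\Big(\sum_j\lambda_j\Big)^{1/2}.\qquad∎$$

### A.3 Proof of Theorem 1

Run the protocol on the distribution of Section 4.1. We assume $n\ge\alpha^{-2}$ and remove this assumption at the end.

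**Step 1: Accuracy gives correlation with $\theta$.** We have $\mathrm{TVD}_2\le\mathrm{TVD}_l$, since marginalizing does not increase total variation.

Consider the pairs consisting of a copy in group $0$ and a copy in another group. They form at least a $1/24$ fraction of all attribute pairs, and they represent each pair of bits $(\mathrm{sign}\,h^j_a,\mathrm{sign}\,g_b)$ equally often. By Sheppard's formula, these two bits have correlation $\mu_{jab}=\frac2\pi\arcsin(W_j)_{ab}$.

Let $\hat\mu_{jab}$ be their correlation under $\nu$, averaged over copies. Its mean absolute error, averaged over $(j,a,b)$, is at most $2\cdot24\alpha+n^{-1/2}\le49\alpha$. Let $\tilde W_j$ be a matrix of operator norm at most $1/2$ that is nearest in $\|\cdot\|_1$ to $(\sin(\pi\hat\mu_{jab}/2))_{ab}$. With $\Delta_j=\tilde W_j-W_j$, we get
$$\sum_j\mathbb E\|\Delta_j\|_1\le154\,\alpha pk^2,\qquad\|\Delta_j\|_F\le\sqrt k .$$

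By (F1), $\mathbb E\max\{1,2\|\theta_j\|\}\le3/2$. Also $\mathbb E\|\theta_j\|_F\ge\mathbb E\|\theta_j\|_1/k=\sqrt{2/\pi}\,k\rho$. Cauchy–Schwarz then gives
$$\mathbb E\langle W_j,\theta_j\rangle\ge\tfrac23(\mathbb E\|\theta_j\|_F)^2\ge k/160.$$
Split the entries of $\theta_j$ at magnitude $160\rho$. By the Gaussian fourth moment, the large entries have expected Frobenius norm at most $\sqrt3k\rho/160$. Hence
$$\sum_j\mathbb E|\langle\Delta_j,\theta_j\rangle|\le160\rho\cdot154\,\alpha pk^2+p\sqrt k\,\frac{\sqrt3k\rho}{160}\le\frac{pk}{320},$$
where we used $\alpha\sqrt k\le\sqrt{c_0}$. It follows that
$$\sum_j\mathbb E\langle\tilde W_j,\theta_j\rangle\ge\frac{pk}{320}.\tag{2}$$

**Step 2: Part (a).** Each $\tilde W_j$ is a function of $\Pi$ with $\|\tilde W_j\|_F^2\le k/4$. By (F4), the left side of (2) is at most $\sqrt{pk/4}\,\sqrt{2\rho^2I(\theta;\Pi)}$. Thus $I(\theta;\Pi)\ge pk^2/800$.

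Let $R$ be the public coins. Let $X^j$ be the table of group $j$, let $\Pi_j$ be its messages, and put $X=(X^0,\dots,X^p)$. Given $(X,K,R)$, the $\Pi_j$ are independent, and $\Pi_j$ depends on $X$ only through $X^j$. So
$$I(\theta;\Pi)\le I(X;\Pi\mid K,R)\le\sum_{j=0}^pI(X^j;\Pi_j\mid K,R).$$
The last sum depends only on the law of each $X^j$ separately, and that law is uniform.

Let $X'$ consist of *independent* uniform tables, and let $\Pi'$ be the resulting transcript. By independence, the sum equals
$$I(X';\Pi'\mid K,R)=I(X';\Pi')+I(X';K\mid\Pi').$$
The records of $X'$ are independent, so Lemma 1 applies to the first term. The second is at most $I(K;X',\Pi')=I(K;\Pi'\mid X')$. We obtain
$$\frac{pk^2}{800}\le4n\epsilon^2+I(K;\Pi'\mid X').\tag{3}$$
The last term is at most $\kappa$, so (1) gives (a).

**Step 3: A bilinear identity.** Fix $\theta$. The covariance of $(h^j,g)$ has all eigenvalues at least $1/2$. We can therefore write
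$$(h^j,g)=(\bar h^j,\bar g^j)+(\xi^j,\eta^j)/\sqrt2,$$
where the Gaussian *center* $(\bar h^j,\bar g^j)$ and the standard Gaussian vectors $\xi^j,\eta^j$ are independent.

To realize these decompositions together, draw $g$ first. Then, independently over $j$, draw the $j$-th center from its conditional law given $g$, which also determines $\eta^j$. Finally draw all $\xi^j$ afresh. Do this independently for every record $i$.

The density $f$ of $(h^j,g)$ satisfies $\partial f/\partial(W_j)_{ab}=\partial^2f/\partial h_a\partial g_b$ [22]. Moreover, $f$ is a convolution with the $N(0,I/2)$ density $\varphi$, whose mixed derivative at $(\xi,\eta)/\sqrt2$ is $2\xi_a\eta_b\varphi$. Given $(h_i^j,g_i)_i$, the law of $\Pi$ depends neither on $W_j$ nor on the $j$-th decomposition. So for bounded $F$,
$$\frac{\partial}{\partial(W_j)_{ab}}\mathbb E[F(\Pi)\mid W]=2\sum_i\mathbb E[F(\Pi)\,\xi^j_{ia}\eta^j_{ib}\mid W].$$

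The map $\Phi$ is the radial retraction onto a ball, so it is 2-Lipschitz in operator norm. Let $A_j$ be its derivative at $\theta_j$ in the direction $\tilde W_j$. This exists almost surely, is a function of $(\theta,\Pi)$, and satisfies $\|A_j\|\le1$. Gaussian integration by parts in each entry of $\theta_j$, followed by the chain rule, gives
$$\mathbb E\langle\tilde W_j,\theta_j\rangle=2\rho^2\sum_i\mathbb E[\xi_i^{j\top}A_j\eta_i^j].$$
By (2),
$$\sum_{i,j}\mathbb E[\xi_i^{j\top}A_j\eta_i^j]\ge\frac{pk^2}{10}.\tag{4}$$

**Step 4: Part (b).** Let $\mathcal C_j$ consist of $\theta$ and the $j$-th centers of all records. Given $(\mathcal C_j,K)$, the vectors $(\xi_i^j)_i$ determine the table of group $j$. They are independent of $(\eta_i^j)_i$ and the other tables taken together.

For a fixed key, the likelihood of a transcript is a function of group $j$'s table times a function of the other tables. The independence therefore survives conditioning on $\Pi$. Let $u_i^j$ and $v_i^j$ be the means of $\xi_i^j$ and $\eta_i^j$ given $(\mathcal C_j,K,\Pi)$. Put $a_j=\sum_i\mathbb E\|u_i^j\|^2$ and $b_j=\sum_i\mathbb E\|v_i^j\|^2$. The left side of (4) equals
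$$\sum_{i,j}\mathbb E[u_i^{j\top}A_jv_i^j]\le\sum_j\sqrt{a_jb_j}.$$

Let $\Lambda=4n\epsilon^2+\kappa$. Given $\mathcal C_j$, the records are independent and $(\eta^j_i)_i$ is standard Gaussian. By (F4), data processing and Lemma 1,
$$b_j\le2I(D;\Pi,K\mid\mathcal C_j)\le2\Lambda.$$
Now let $\mathcal C=(\mathcal C_1,\dots,\mathcal C_p)$. By Jensen's inequality, conditioning on $\mathcal C$ in place of $\mathcal C_j$ can only increase $a_j$. Given $\mathcal C$, the records are independent and the whole array $(\xi_i^j)_{i,j}$ is standard Gaussian. The same argument therefore gives $\sum_ja_j\le2\Lambda$.

Hence $pk^2/10\le2\Lambda\sqrt p$, and (1) gives (b).

**Step 5: Part (c).** Steps 1 and 3 hold for any private and accurate mechanism. We may thus use the grouping for $m=d$, where $d/12\le pk\le d$.

Fix $i$ and let $Z=\sum_j\xi_i^{j\top}A_j\eta_i^j$. Define $Z'$ in the same way, but compute the $A_j$ from a run in which record $i$ is resampled independently given $\theta$. Then $\mathbb EZ'=0$ and $\mathbb EZ'^2\le pk$. Both $Z$ and $Z'$ have $L^2$ norm at most $pk$.

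Let $\pi,\pi'$ be their densities with respect to a common measure. By privacy, $(\pi-e^\epsilon\pi')_+\le\pi$ and $(\pi'-e^\epsilon\pi)_+\le\pi'$ each have mass at most $\delta$. Also
$$|\pi-\pi'|\le2\epsilon\pi'+(\pi-e^\epsilon\pi')_++(\pi'-e^\epsilon\pi)_+.$$
Cauchy–Schwarz gives
$$\mathbb EZ\le2\epsilon\sqrt{pk}+2\sqrt\delta\,pk\le4\epsilon\sqrt{pk}.$$
With (4), we get $n\ge k\sqrt{pk}/(40\epsilon)\ge cn_0$.

Finally, suppose $n<\alpha^{-2}$. Choose a multiple $n'$ of $n$ in $[\alpha^{-2},2\alpha^{-2}]$. Run the mechanism independently on disjoint sets of $n$ records and average the output distributions. This is private, and it is accurate by convexity. So $n'\ge cn_0\ge c\alpha^{-3}$, which is impossible when $\alpha_0<c/2$. ∎

### A.4 Proof of Theorem 2

We bound the last term of (3). Given $X'$, the transcript depends on the key only through the maxima. That term is therefore at most the entropy of the maxima given $X'$.

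Fix one hash function $H$, and sort the records by decreasing hash value, breaking ties by index. Let $\ell$ be the length of the shortest prefix on which each of the $(p+1)k\le d$ random bits takes both values. Set $\ell=n$ if there is no such prefix. The records of $X'$ are independent and uniform, so $\ell$ is independent of $H$ and $\Pr[\ell>s]\le d2^{1-s}$. Thus $\mathbb E\ell=O(\ln d)$.

Together with $X'$, the first $\ell$ pairs $(i,H(i))$ determine all maxima for $H$. Each pair has a self-delimiting code of length $O(\ln n+\ln\max_iH(i))$, and a decoder that knows $X'$ can tell when the list ends. By Jensen's inequality, $\mathbb E\ln\max_iH(i)\le\ln(n(1+1/\gamma))$.

Each hash function therefore contributes entropy $O(\ln d\,\ln(n/\gamma))$. Sum over the $t$ functions and apply (3) and (1). ∎

### A.5 Proof of Theorem 3

Put $\epsilon'=\epsilon/4$, $\delta'=\delta/16$ and $u=\ln(1/\delta')$. By composition, it suffices to show that each phase, together with its public coins, is $(\epsilon',4\delta')$-DP given the earlier phases. Our choice of $\sigma$ makes noise $N(0,\sigma^2I)$ sufficient for $(\epsilon',\delta')$-DP at sensitivity $2\sqrt l$.

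**Phases 1 and 3.** In Phase 1, rescale block $j$ by $n/\sqrt{w_j}$. The noise becomes $N(0,\sigma^2)$, and the squared joint sensitivity is at most $\sum_j2w_j=2$. Given $V$, Phase 3 has sensitivity at most $2\sqrt l$.

**Phase 2, setting (i).** Suppose the neighbors differ in record $i$. Except with probability $\delta'$, the chi-square tail bound gives $\sum_bS_{bi}^2\le4B+3u$. The squared sensitivity is then at most $4(4B+3u)/n$, and the noise variance is $1/k$. So $n\ge\sigma^2k(4B+3u)$ suffices, which is $\tilde O(q/(\alpha^4\epsilon^2))$.

**Phase 2, setting (ii).** Let $\Sigma=\frac1n\sum_iy_iy_i^\top$ have eigenvalues $\lambda_a$, so that $\sum_a\lambda_a\le1$. Put $\Gamma=\Sigma+I/k$. Let $\pi_S$ be the law of $\zeta=(\zeta_b)_b$ given $S$. Its average over $S$ is $\bar\pi=N(0,\Gamma)^{\otimes2B}$.

In an eigenbasis of $\Sigma$, each coordinate of each $\zeta_b$ is an independent $N(0,\lambda_a)$ signal plus $N(0,1/k)$ noise. A Gaussian integral in each coordinate gives
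$$\mathbb E_S\int\frac{\pi_S^2}{\bar\pi}=\prod_a(1+k\lambda_a)^{2B}\le e^{2Bk}.$$
Given the public list, the law of $\zeta$ is an average of $J$ independent copies of $\pi_S$. Its expected $\chi^2$-divergence from $\bar\pi$ is at most $e^{2Bk}/J\le\delta'^2$. So for every dataset, the list and $\zeta$ are jointly within total variation $\delta'$ of the list and an independent draw from $\bar\pi$.

It remains to show that a draw from $\bar\pi$ is $(\epsilon',\delta')$-DP, since $(2+e^{\epsilon'})\delta'\le4\delta'$. Let $\Gamma'$ come from a neighbor, and let $e_a$ be the eigenvalues of $\Gamma'^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2}$. As $\Gamma'\succeq I/k$, we have $\sum_ae_a^2\le2k^2/n^2$. Under $\Gamma$, the privacy loss is distributed as
$$\frac12\sum_{b\le2B}\sum_a\big(e_ag_{ba}^2-\ln(1+e_a)\big),$$
with independent standard Gaussians $g_{ba}$.

For $n\ge3k$, its mean is at most $2Bk^2/n^2$. By Bernstein's inequality, it exceeds its mean by at most $O\big(\frac kn(\sqrt{Bu}+u)\big)$, except with probability $\delta'$. The loss is therefore at most $\epsilon'$ once $n\ge Ck(\sqrt{Bu}+u)/\epsilon$ for a large constant $C$. Since $B=O_l(d)$, this threshold is $\tilde O(n_0)$. ∎

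### A.6 Proof of Theorem 4

Let $z$ and $y$ denote $z_i$ and $y_i$ for a uniform index $i$. Keep $\Sigma$ and $\Gamma$ from A.5.

**Local subspaces.** The second-moment matrix of $z^j$ has trace $w_j$, so its $(k+1)$-th eigenvalue is at most $w_j/k$. Weyl's inequality gives $\mathrm{res}(z^j,V_jV_j^\top)\le w_j/k+2\|G_j\|$. By (F1), $\mathbb E\|G_j\|\le2\sqrt{2d}\,w_j\sigma/n$. By Lemma 2(c), if $n\ge6\sigma k\sqrt d$, then
$$\mathbb E\,\mathrm{res}(z,VV^\top)\le2/k.\tag{5}$$

**Joint subspace.** Given $V$, the $\zeta_b$ are independent $N(0,\Gamma)$ vectors, whatever $J$ is. Apply (F2) with $u=\sqrt{2k}$, noting that $\sqrt r+u\le\sqrt B/5$. Except with probability $2e^{-k}$, we get $\Gamma/2\preceq\hat\Gamma\preceq3\Gamma/2$. On that event, every unit $v$ with $Pv=0$ satisfies
$$v^\top\Sigma v\le2\lambda_{k+1}(\hat\Gamma)\le3\lambda_{k+1}(\Gamma)\le6/k.$$
The residual never exceeds $1$, so
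$$\mathbb E\,\mathrm{res}(y,P)=O(1/k).\tag{6}$$

**Moments.** Condition on $V$ and $P$. We claim that
$$\mathbb E\Big\|\hat T-\frac1n\sum_i(Py_i)^{\otimes l}\Big\|_F^2\le\frac1k.\tag{7}$$
The estimator for $l=2$ is unbiased. Its variance is at most $\mathbb E\|P\zeta_{2B}\|^4/B\le3(\mathrm{tr}\,P\Gamma)^2/B\le12/B$, which gives (7).

Now consider the batch estimator, for any $l\ge2$ and $\mathrm{rank}\,P\le\tau$. Expand its tensor product. Terms containing noise have mean zero. So do terms involving two different records, because any proper subset of a record's signs is uniform. The estimator is therefore unbiased.

Put $b=\lceil\sigma^2\tau\rceil$, so that $\mathbb E\|P\chi_U^a\|^2\le2b$. The even moments of each coordinate of $P\chi_U^a$ are at most those of a Gaussian with the same variance. Minkowski's inequality gives $\mathbb E\|P\chi_U^a\|^{2l}\le(2l-1)!!\,(2b)^l$. By Hölder's inequality and independence of the batches, the variance of $\hat T$ is $O_l(b^{l-1}/n)$ for $n\ge b$. So (7) holds once $n\ge O_l(kb^{l-1})=\tilde O(\alpha^{-2l}\epsilon^{2-2l})$.

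**Synthesis.** Apply Lemma 2(b) to $z$ and then to $y$. Together with (5)–(7), this gives
$$\mathbb E\|V^{\otimes l}\hat T-T(\nu_D)\|_F=O(l/\sqrt k),$$
with an absolute implied constant. Fitting $\nu$ at most doubles the error, since $\nu_D$ is a candidate. Lemma 2(a) then gives expected TVD at most $\alpha$ when $C_l$ is large. ∎

### A.7 Proof of Theorem 5

The two new releases have sensitivities $2$ and $2L/n$, and $L$ is public before Round 2. With Phases 1 and 3, there are four $(\epsilon',\delta')$-DP releases, so the protocol is private.

Inequalities (5) and (7) hold as before. For $l=2$, (7) now needs $\tilde O(\alpha^{-4}\epsilon^{-2})$ records, which is within the stated bound. Only (6) remains.

Let $Z,Y,C,E$ be the matrices whose $i$-th rows are $z_i$, $y_i$, $c_i$ and $\tilde c_i-c_i$, each divided by $\sqrt n$. Then
$$\Sigma=Y^\top Y,\qquad YY^\top\preceq ZZ^\top,\qquad\hat A=Y^\top(C+E)+G'.$$
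Each column of $Z$ has squared norm $1/(2d)$. So $CC^\top$ is an average of $\tau$ independent rank-one matrices, each of norm $1$ and mean $ZZ^\top$. Add $I/k$ to each, conjugate by $(ZZ^\top+I/k)^{-1/2}$, and apply (F3) on the column space of $Z$ with $\lambda=(k+1)/\tau$. Except with probability $1/k$,
$$ZZ^\top\preceq2CC^\top+I/k.\tag{8}$$

Assume (8), and put $\beta=\|E^\top Y\Gamma^{-1/2}\|$. Take a unit vector $v$ with $Pv=0$, and let $\omega=\|Yv\|^2$. Since $\hat A^\top v=0$, we have $C^\top Yv=-E^\top Yv-G'^\top v$. Therefore
$$\omega^2\le\|Y^\top Yv\|^2\le2\|C^\top Yv\|^2+\frac\omega k\le4\beta^2\Big(\omega+\frac1k\Big)+4\|G'\|^2+\frac\omega k.$$
Solving this quadratic inequality gives
$$\mathrm{res}(y,P)\le5\beta^2+2/k+2\|G'\|.$$

We have $\|Y\Gamma^{-1/2}\|\le1$ and $\|Y\Gamma^{-1/2}\|_F^2\le k\le\tau$. So (F1) gives $\mathbb E\beta^2\le5\sigma^2\tau/n$. Gaussian concentration gives $\mathbb EL\le1+\sigma(\sqrt\tau+\sqrt{2\ln n})$, and (F1) gives $\mathbb E\|G'\|\le\sigma(\sqrt r+\sqrt\tau)\,\mathbb EL/n$.

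Both $\mathbb E\beta^2$ and $\mathbb E\|G'\|$ are thus at most $1/k$ once
$$n\ge\tilde O\big(\sigma^2k\sqrt\tau(\sqrt r+\sqrt\tau)\big)=\tilde O\Big(\frac{\sqrt q}{\alpha^4\epsilon^2}\Big).$$
The failure of (8) adds at most $1/k$ to the expected residual. This proves (6), and the last step of A.6 completes the proof. ∎
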